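# Dictionary based Robust PCA Succeeds and Fails Line by Line

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convex program that separates a low-rank matrix from a component that is sparse in a known dictionary, and ask where it errs when it fails. We limit only the *total* number of non-zero coefficients, so entire rows and columns may be corrupted. We show that the program behaves as if it ran a separate ℓ₁ decoder on each row and each column. It returns the correct rank, and a coefficient is exact whenever its row and its column pass their decoding tests with a margin. Every row or column that fails its test with a margin contains an error. The result is deterministic and covers thin and fat dictionaries. For Robust PCA of an $n\times n$ matrix with random singular vectors and rank $\log n\le r=o(n/\log n)$, it allows order $n^2/(r\log n)$ adversarial corruptions, which is optimal up to the logarithm. It also shows that the least number of corruptions that defeats exact recovery is $(0.239\ldots+o(1))\,n$ for every $r=o(n/\log n)$.

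## 1. Introduction

A demixing method is more useful if its failures can be localized. In this paper, we consider a data matrix $Y\in\mathbb R^{n\times m}$ of the form

$$Y=X_0+RA_0,\tag{1}$$

where $X_0$ has rank $r\ge1$, the dictionary $R\in\mathbb R^{n\times d}$ is known and has unit-norm columns, and $A_0$ has at most $s$ non-zeros. For $\lambda>0$, we study the program

$$\underset{X,A}{\text{minimize}}\ \ \|X\|_*+\lambda\|A\|_1\quad\text{s.t.}\quad Y=X+RA.\tag{2}$$

We call a row or a column of $A_0$ a *line*.

For the identity dictionary this is Robust PCA [5, 6]. Its guarantees take the support to be random [5], or restrict *every* line to a fraction $O(1/r)$ of non-zeros [7, 8]. The guarantees for dictionaries in [3, 4] also restrict individual lines. Outlier Pursuit [9] tolerates corrupted columns, but it uses a different penalty and requires the other columns to be clean. Outlying columns together with sparse errors are treated in [10], with a different method and under random models.

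The closest work is that of Rambhatla, Li and Haupt [1] (see also [2]), who analyze (2) under a *global* sparsity bound $s\le s_{\max}\le m/(2r)$. A global budget lets an adversary destroy a few lines completely. This raises a question that per-line hypotheses exclude: *does the damage spread to the other lines?* A related question is whether attacking one line is the cheapest way to defeat the program.

We make two contributions. First, we show that the damage does not spread, and we determine, up to a margin, which lines are damaged. For random singular vectors, the budget can be as large as $nm/r$, up to logarithms. Second, we show that a single-line attack is asymptotically the cheapest, which gives a sharp threshold in global sparsity. For square Robust PCA this threshold is $0.239\ldots n$, while [1, 7, 8] guarantee at most order $n/r$ under a global budget. We know of no earlier result that identifies which lines (2) recovers.

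We borrow the device of an auxiliary problem restricted to the corrupted lines from [9]. We also use the link between Euclidean sections and ℓ₁ recovery [14], and a perturbation bound for polar factors [15]. An ℓ₁ inequality on the tangent space, related to our Lemma 4, is proved in [11] for random supports and ranks up to about $\sqrt n$.

Section 2 defines the decoding tests. Section 3 states and proves the results, Section 4 specializes them to random models, and Section 5 concludes.

## 2. Problem Formulation

Let $X_0=U\Sigma V'$ be the compact singular value decomposition, and let $P_U=UU'$ and $P_V=VV'$. For a projector $P$, write $P^\perp=\mathrm{Id}-P$. For a set $T$ of coordinates, $P_T$ projects onto $\mathbb R^T$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm. Set

$$Q=P_U^\perp R,\qquad \mathcal K=\ker Q\subset\mathbb R^d,\qquad \mathcal V=\operatorname{range}V\subset\mathbb R^m.$$

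Adding a vector of $\mathcal V$ to a row of $A_0$, or a vector of $\mathcal K$ to a column, can be compensated without raising the rank of $X_0$. Each line therefore faces its own decoding problem.

For a sign vector or matrix $\sigma$ with entries in $\{0,\pm1\}$, let

$$f_\sigma(h)=\langle\sigma,h\rangle+\sum_{l:\,\sigma_l=0}|h_l|.$$

This function is 1-Lipschitz in $\|\cdot\|_1$. If $\sigma=\operatorname{sign}(a)$, then $\|a+h\|_1-\|a\|_1\ge f_\sigma(h)$, with equality for small $h$.

**Definition D.1.** The *margin* of $\sigma$ for a subspace $\mathcal L$ is $\min\{f_\sigma(h):h\in\mathcal L,\ \|h\|_1=1\}$, or $1$ if $\mathcal L=\{0\}$. Let $\rho_i$ be the margin of row $i$ of $\operatorname{sign}(A_0)$ for $\mathcal V$. Let $\kappa_j$ be the margin of column $j$ for $\mathcal K$.

A positive margin means that the line is the unique ℓ₁ minimizer in its coset, and a negative margin means that it is not a minimizer. Thus the row test is ℓ₁ decoding of the code $\mathcal V$ [12], and the column test is basis pursuit with the matrix $Q$.

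We use three incoherence parameters from [1],

$$\gamma_{UR}=\max_i\|P_URe_i\|^2,\qquad\gamma_V=\max_j\|P_Ve_j\|^2,\qquad\xi=\|R'UV'\|_\infty .$$

The atoms of damaged rows act like additional low-rank directions. For a set $I$ of rows, we therefore let $\gamma_I$ be the maximum, over all $i\le d$, of the squared norm of the projection of $Re_i$ onto

$$\operatorname{range}U+\operatorname{span}\{Re_l:l\in I\setminus\{i\}\}.$$

In particular, $\gamma_\emptyset=\gamma_{UR}$. This parameter plays a role similar to that of the exact recovery coefficient of [16].

## 3. Main Result

Fix $\beta\ge1$. Throughout this section, $c$ and $C$ denote positive constants that depend only on $\beta$, and $a\lesssim b$ means $a\le Cb$.

**Assumption A.1.** $\|R\|\le\beta$, and one of the following holds.

- *Thin case:* $\|Qh\|\ge\|h\|/\beta$ for all $h\in\mathbb R^d$.
- *Fat or square case:* $\|R'y\|\ge\|y\|/\beta$ for all $y\in\mathbb R^n$.

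**Assumption A.2.** $\|h\|\le\beta\|h\|_1/\sqrt m$ for $h\in\mathcal V$, and $\|h\|\le\beta\|h\|_1/\sqrt n$ for $h\in\mathcal K$.

**Definition D.2.** For $\delta\in(0,1/2]$, the *weak* rows and columns are

$$I=\{i:\rho_i<\delta\},\qquad J=\{j:\kappa_j<\delta\}.$$

The *cross* is the set of positions $(i,j)$ with $i\in I$ or $j\in J$. Let

$$\zeta=\max\Big\{\xi,\ \sqrt{\gamma_V/n},\ \sqrt{\gamma_I/m}\Big\},$$

and let $\zeta_0$ be the same quantity with $\gamma_{UR}$ in place of $\gamma_I$.

**Theorem 1.** *There is $c_0=c_0(\beta)>0$ with the following property. Assume A.1 and A.2. Let $A_0$ be any matrix with at most $s$ non-zeros, where $s\ge1$. Put $\varepsilon=c_0\delta$, and suppose that*

$$\lambda_{\min}:=\zeta/\varepsilon\ \le\ \lambda\ \le\ \varepsilon/\sqrt s=:\lambda_{\max}.\tag{3}$$

*Then $|I|\le16\beta^2s/m$ and $|J|\le16\beta^2s/n$, and every solution $(\hat X,\hat A)$ of (2) satisfies the following.*

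*(a) $\operatorname{rank}\hat X=r$.*

*(b) $\hat A_{ij}=(A_0)_{ij}$ whenever $\rho_i\ge\delta$ and $\kappa_j\ge\delta$.*

*(c) If $\rho_i\le-\delta$, then $\hat A_{ij}\ne(A_0)_{ij}$ for some $j\notin J$. If $\kappa_j\le-\delta$, then $\hat A_{ij}\ne(A_0)_{ij}$ for some $i\notin I$.*

*If $R$ has orthonormal columns, the same holds with $\zeta_0$ in place of $\zeta$, for a smaller $c_0$.*

Nothing is assumed about the magnitudes in $A_0$ or the singular values of $X_0$. If there are no weak lines, (b) is exact recovery. For $R=\mathrm{Id}$, the largest row and column norms of $UV'$ are $\sqrt{\gamma_{UR}}$ and $\sqrt{\gamma_V}$, so $\zeta_0=\xi$. The interval (3) is then non-empty as soon as $s\le\varepsilon^4/\xi^2$.

Some hypothesis beyond incoherence, such as A.2, is needed to recover all patterns past the bound $m/(2r)$ of [1]. Indeed, let the columns of $V$ be constant on $r$ disjoint blocks of size $m/r$. Then $\gamma_V=r/m$ is as small as possible, yet $\lfloor m/(2r)\rfloor+1$ equal signs in one block have negative margin.

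Next, let $s^*(X_0,R)$ be the least number of non-zeros in a matrix $A_0$ for which no $\lambda>0$ makes $(X_0,A_0)$ the unique solution of (2). Let $s^*(\mathcal L)$ be the least number of non-zeros in a sign vector with negative margin for $\mathcal L$, with $s^*(\{0\})=\infty$.

**Theorem 2.** *Assume A.1 and A.2.*

*(a) With $s_0=\min\{s^*(\mathcal V),s^*(\mathcal K)\}$,*

$$\big(1-C(s_0\zeta_0^2)^{1/4}\big)s_0-1\ \le\ s^*(X_0,R)\ \le\ s_0 .$$

*(b) Let $\bar\xi=\|R'UV'\|_F/\sqrt{dm}$. Every $p\times q$ block with $pq\,\bar\xi^2>1$ supports an $A_0$ such that $(X_0,A_0)$ solves (2) for no $\lambda>0$. If $p\le n/(16\beta^2)$ and $q\le m/(16\beta^2)$, all lines of this $A_0$ have margin at least $1/2$.*

Part (a) says that a single-line attack is nearly the cheapest when $s_0\zeta_0^2$ is small. Part (b) shows that Theorem 1 needs a budget of order $1/\xi^2$, up to the difference between the largest entry and the root-mean-square entry of $R'UV'$.

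### 3.1. Proof of Theorem 1

We first combine the line tests into one matrix inequality. We then solve (2) with errors allowed only on the cross, and use the inequality to show that this restricted solution is globally optimal. We take $c_0$ small enough whenever needed. The other constants do not depend on $c_0$.

If $\sigma$ has $t$ non-zeros, then

$$f_\sigma(h)\ge\|h\|_1-2\sqrt t\,\|h\|.\tag{4}$$

By A.2, a row with $t\le m/(16\beta^2)$, or a column with $t\le n/(16\beta^2)$, has margin at least $1/2$. This proves the bounds on $|I|$ and $|J|$. Condition (3) gives $s\zeta^2\le\varepsilon^4$. Since $\gamma_V\ge1/m$, it follows that

$$|I|\lesssim\varepsilon^4n,\qquad|J|\lesssim\varepsilon^4m,\qquad|I|\gamma_I\lesssim\varepsilon^4,\qquad|J|\gamma_V\lesssim\varepsilon^4.\tag{5}$$

Also, $d=\|R\|_F^2\le\beta^2n$, and $J=\emptyset$ in the thin case.

The lemmata below are proved in Section 3.2. The first extends the tests to vectors outside $\mathcal K$ and $\mathcal V$.

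**Lemma 3.** *For all $h\in\mathbb R^d$,*

$$\|h\|\le\beta\|h\|_1/\sqrt n+C\|Qh\|.\tag{6}$$

*If $\sigma$ has $t$ non-zeros and margin at least $\delta$ for $\mathcal K$, then*

$$f_\sigma(h)\ge\delta\|h\|_1-C\sqrt t\,\|Qh\|.\tag{7}$$

*Both statements also hold on $\mathbb R^m$, with $(\mathcal V,P_V^\perp,m)$ in place of $(\mathcal K,Q,n)$.*

Let $S$ be $\operatorname{sign}(A_0)$ with its entries on the cross set to zero.

**Lemma 4.** *Let $H\in\mathbb R^{d\times m}$ and $E=QHP_V^\perp$. Then*

$$f_S(H)\ge\tfrac\delta2\|H\|_1-C\sqrt s\,\|E\|_F.\tag{8}$$

*If the rows of $N\in\mathbb R^{d\times m}$ have norm at most $\omega\sqrt m$ and its columns have norm at most $\omega\sqrt n$, then*

$$|\langle N,H\rangle|\lesssim\big(\omega+\|N\|_F\sqrt{\gamma_V/n}\big)\|H\|_1+\|N\|_F\|E\|_F.\tag{9}$$

Let $R_I$ consist of the columns of $R$ indexed by $I$, and let $\Pi$ project onto its range. Let $P_1$ project onto $\operatorname{range}U+\operatorname{range}\Pi$, and let $P_2$ project onto $\mathcal V+\mathbb R^J$.

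**Lemma 5.** *(i) $\|\Pi y\|\lesssim\|R_I'y\|$ for all $y$.*

*(ii) For every $j$, the projection of $e_j$ onto $\mathcal V+\mathbb R^{J\setminus\{j\}}$ has norm $\lesssim\sqrt{\gamma_V}$.*

*(iii) If $H$ vanishes on the cross, there is a matrix $\tilde H$, equal to $H$ off the cross, with*

$$Q\tilde HP_V^\perp=P_1^\perp RHP_2^\perp,\qquad\|\tilde H-H\|_1\lesssim\varepsilon^2\|H\|_1 .$$

Now let $\hat H$ be any minimizer of $\|X_0-RH\|_*+\lambda\|A_0+H\|_1$ over matrices $H$ supported on the cross. Put $\hat A=A_0+\hat H$ and $\hat X=X_0-R\hat H$, with compact singular value decomposition $\hat X=\hat U\hat\Sigma\hat V'$. Recall that

$$\partial\|\hat X\|_*=\{\hat U\hat V'+W:\ \hat U'W=0,\ W\hat V=0,\ \|W\|\le1\}.$$

By optimality, there are $\Gamma\in\partial\|\hat X\|_*$ and $Z\in\partial\|\hat A\|_1$ with

$$R'\Gamma=\lambda Z\quad\text{on the cross}.\tag{10}$$

This identity controls the singular vectors of $\hat X$, however large the corruptions are.

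**Lemma 6.** *The matrix $\hat X$ has rank $r$, and $\Pi^\perp\hat U$ and $P_J^\perp\hat V$ have full column rank. Further, $P_1\hat U=\hat U$, $P_2\hat V=\hat V$, and*

$$\|\Pi\Gamma\|_F+\|\Gamma P_J\|_F+\|\hat U\hat V'-UV'\|_F\lesssim\varepsilon .$$

*For all $y\in\mathbb R^n$ and $z\in\mathbb R^m$,*

$$\|P_1y\|\le3\|\hat U'y\|+2\|\Pi y\|,\qquad\|P_2z\|\le3\|\hat V'z\|+2\|P_Jz\|.\tag{11}$$

We discard the part of $\Gamma$ that (10) does not constrain, and set

$$\Gamma_1=\Gamma-P_1^\perp\Gamma P_2^\perp .$$

Then $\Gamma_1$ still satisfies (10). Let $N$ be $R'(\Gamma_1-UV')$ with its entries on the cross set to zero.

**Lemma 7.** *We have $\Gamma_1=\hat U\hat V'+W_1$, where $\hat U'W_1=0$, $W_1\hat V=0$ and $\|W_1\|_F\lesssim\varepsilon$. Moreover, $\|N\|_F\lesssim\varepsilon$, and $N$ satisfies the hypothesis of (9) with $\omega\lesssim\varepsilon\lambda$.*

**Parts (a) and (b).** Every feasible point of (2) has the form $(\hat X-RH,\hat A+H)$. Write $H=H_c+H_g$, with $H_c$ supported on the cross and $H_g$ off it. Let

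$$E=P_1^\perp RHP_2^\perp=P_1^\perp RH_gP_2^\perp .$$

By Lemmata 6 and 7, $\Gamma_1-E/(2\|E\|_F)$ belongs to $\partial\|\hat X\|_*$, where the second term is omitted if $E=0$. Hence

$$\|\hat X-RH\|_*-\|\hat X\|_*\ge-\langle R'\Gamma_1,H\rangle+\tfrac12\|E\|_F .$$

Since $\hat A=A_0$ off the cross, we also have

$$\|\hat A+H\|_1-\|\hat A\|_1\ge\langle Z,H_c\rangle+f_S(H_g).$$

The terms in $H_c$ cancel by (10). The objective therefore increases by at least

$$\lambda f_S(H_g)-\xi\|H_g\|_1-\langle N,H_g\rangle+\tfrac12\|E\|_F .$$

Let $\tilde H$ be the extension of $H_g$ given by Lemma 5(iii). Then $\langle N,H_g\rangle=\langle N,\tilde H\rangle$ and $f_S(H_g)\ge f_S(\tilde H)-C\varepsilon^2\|H_g\|_1$. Apply (8) and (9) to $\tilde H$, and use $\zeta\le\varepsilon\lambda$ and $\lambda\sqrt s\le\varepsilon$. The increase is at least

$$\lambda\big(\tfrac\delta2-C\varepsilon\big)\|H_g\|_1+\big(\tfrac12-C\varepsilon\big)\|E\|_F\ \ge\ \tfrac{\lambda\delta}4\|H_g\|_1 .$$

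Thus the restricted solution solves (2), and every solution of (2) has $H_g=0$. This proves (b). It also shows that every solution of (2) is a restricted solution, so Lemma 6 gives (a).

**Part (c), rows.** Let $\sigma$ be the sign vector of row $i$. Choose $h\in\mathcal V$ with $\|h\|_1=1$ and $f_\sigma(h)\le-\delta$. Suppose that $\hat H_{ij}=0$ for all $j\notin J$.

The matrix $\hat XP_J^\perp$ has column space $\operatorname{range}\hat U$, and its columns lie in $\operatorname{range}U+\operatorname{range}R_{I\setminus\{i\}}$. Hence $\|\hat U'Re_i\|\le\sqrt{\gamma_I}$. Since $i\in I$, row $i$ of $Z$ is $z=\Gamma'Re_i/\lambda$, and $\hat V'z=\hat U'Re_i/\lambda$. By (11) and (5),

$$\|P_2z\|\le3\sqrt{\gamma_I}/\lambda+2\sqrt{|J|}\lesssim\varepsilon\sqrt m .$$

Assumption A.2 now gives $|\langle z,h\rangle|\lesssim\varepsilon$. On the other hand, $\|z\|_\infty\le1$, and $z$ agrees with $\sigma$ on $\operatorname{supp}\sigma\setminus J$. Therefore

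$$\langle z,h\rangle\le f_\sigma(h)+2\|P_Jh\|_1\le-\delta+C\varepsilon^2,$$

which is a contradiction.

**Part (c), columns.** Let $\sigma$ be the sign vector of column $j$. Choose $h\in\mathcal K$ with $\|h\|_1=1$ and $f_\sigma(h)\le-\delta$. Suppose that $\hat H_{ij}=0$ for all $i\notin I$.

The row space of $\Pi^\perp\hat X$ is $\operatorname{range}\hat V$, and it lies in $\mathcal V+\mathbb R^{J\setminus\{j\}}$. By Lemma 5(ii), the vector $y=\Gamma e_j$ satisfies $\|\hat U'y\|=\|\hat V'e_j\|\lesssim\sqrt{\gamma_V}$. By (11), (10) and Lemma 5(i),

$$\|P_1y\|\lesssim\sqrt{\gamma_V}+\lambda\sqrt{|I|}\lesssim\varepsilon\lambda\sqrt n .$$

Column $j$ of $Z$ is $z=R'y/\lambda$. Since $Rh\in\operatorname{range}U$ and $\|Rh\|\le\beta^2/\sqrt n$, we get $|\langle z,h\rangle|\lesssim\varepsilon$. As before, this contradicts

$$\langle z,h\rangle\le f_\sigma(h)+2\|P_Ih\|_1\le-\delta+C\varepsilon^2 .$$

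Finally, the proof of Lemma 5 shows that $\gamma_I\lesssim\gamma_{UR}$ when $R$ has orthonormal columns. This gives the last assertion of the theorem. ∎

### 3.2. Proofs of the Lemmata

**Proof of Lemma 3.** In both cases of A.1, the non-zero singular values of $Q$ are at least $1/\beta$. So $h=k+e$, with $k\in\mathcal K$ and $\|e\|\le\beta\|Qh\|$. Also $\|e\|_1\le\sqrt d\,\|e\|\le\beta\sqrt n\,\|e\|$. Applying A.2 to $k$ gives (6).

If $t\le n/(16\beta^2)$, then (7) follows from (4) and (6). Otherwise $\sqrt n\le4\beta\sqrt t$, and (7) follows from

$$f_\sigma(h)\ge\delta\|k\|_1-\|e\|_1\ge\delta\|h\|_1-2\|e\|_1 .$$

The proof for $\mathcal V$ is the same. ∎

**Proof of Lemma 4.** We split $H$ into a part whose columns are close to $\mathcal K$ and a part whose rows are close to $\mathcal V$, with almost disjoint supports. Normalize $\|H\|_1=1$ and fix $\tau\ge\gamma_V$. Let $T$ be the set of columns of $H$ with ℓ₁ norm above $\tau$, so that $|T|\le1/\tau$. Put

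$$G=HP_V^\perp P_T,\qquad L=H-G=HP_T^\perp+HP_VP_T .$$

The entries of $P_V$ are at most $\gamma_V$ in absolute value, so each column of $HP_V$ has ℓ₁ norm at most $\gamma_V$. It follows that every column of $L$ has ℓ₁ norm at most $\tau$, and that

$$\|LP_T\|_1\le\gamma_V/\tau,\qquad\|L\|_1\le1,\qquad\|G\|_1\le2 .$$

We claim that

$$\|QG\|_F\le\|E\|_F,\qquad\|LP_V^\perp\|_F\lesssim\sqrt{\tau/n}+\|E\|_F.\tag{12}$$

The first bound holds because $QG=EP_T$. For the second, use the norm $\|B\|_{1,2}=(\sum_j\|Be_j\|_1^2)^{1/2}$. We have $\|L\|_{1,2}\le\sqrt\tau$, and by the triangle inequality

$$\|LP_V\|_{1,2}\le\sum_{i,j}|L_{ij}|\,\|P_Ve_j\|\le\sqrt{\gamma_V}.$$

So $\|LP_V^\perp\|_{1,2}\le2\sqrt\tau$. Also, $QLP_V^\perp=EP_T^\perp P_V^\perp$ has Frobenius norm at most $\|E\|_F$. Applying (6) to each column of $LP_V^\perp$ proves (12).

Replacing entries of $\sigma$ by zero can only increase $f_\sigma$, and the weak lines of $S$ are zero. Hence (7) holds for every line of $S$, with $t$ the number of non-zeros in that line of $A_0$. Apply it to the columns of $G$ and the rows of $L$. By the Cauchy–Schwarz inequality,

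$$\begin{aligned}f_S(H)&\ge f_S(G)+f_S(L)-2\|LP_T\|_1\\&\ge\delta(\|G\|_1+\|L\|_1)-2\gamma_V/\tau-C\sqrt s\,\big(\|QG\|_F+\|LP_V^\perp\|_F\big)\\&\ge\delta-2\gamma_V/\tau-C\sqrt{s\tau/n}-C\sqrt s\,\|E\|_F .\end{aligned}$$

Take $\tau=8\gamma_V/\delta$. Then $2\gamma_V/\tau=\delta/4$ and $s\tau/n\le8c_0^4\delta^3$, which proves (8).

For (9), take $\tau=\gamma_V$. Applying (6) to the columns of $G$ and the rows of $L$ gives

$$|\langle N,G\rangle|\lesssim\omega\|G\|_1+\|N\|_F\|QG\|_F,\qquad|\langle N,L\rangle|\lesssim\omega\|L\|_1+\|N\|_F\|LP_V^\perp\|_F .$$

Now use (12). ∎

**Proof of Lemma 5.** If $h$ is supported on $I$, then $\|h\|_1\le\sqrt{|I|}\,\|h\|$, and likewise for $J$. By (6) and the first two bounds in (5),

$$\|h\|\lesssim\|Qh\|\ \ (h\in\mathbb R^I),\qquad\|h\|\lesssim\|P_V^\perp h\|\ \ (h\in\mathbb R^J).\tag{13}$$

Since $\|Qh\|\le\|Rh\|$, this proves (i).

The projection in (ii) is an orthogonal sum $P_Ve_j+P_V^\perp w_j$, with $w_j$ supported on $J\setminus\{j\}$. We have

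$$\|P_V^\perp w_j\|^2=\langle e_j,P_V^\perp w_j\rangle=-\langle P_Ve_j,w_j\rangle\le\sqrt{\gamma_V}\,\|w_j\|.$$

With (13), this gives $\|w_j\|\lesssim\sqrt{\gamma_V}$ and proves (ii).

Similarly, the projection of $Re_i$ in the definition of $\gamma_I$ is an orthogonal sum $P_URe_i+Qb_i$, with $b_i$ supported on $I\setminus\{i\}$. By (13), $\|b_i\|\lesssim\sqrt{\gamma_I}$. Hence (5) gives $\|b_i\|_1\lesssim\varepsilon^2$ and $\|w_j\|_1\lesssim\varepsilon^2$. For $i\notin I$ and $j\notin J$,

$$Q(e_i-b_i)=P_1^\perp Re_i,\qquad P_V^\perp(e_j-w_j)=P_2^\perp e_j .$$

Therefore $\tilde H=\sum_{i\notin I,\,j\notin J}H_{ij}(e_i-b_i)(e_j-w_j)'$ proves (iii).

If $R$ has orthonormal columns, then $\|Qb_i\|^2=-\langle P_URe_i,Rb_i\rangle\le\sqrt{\gamma_{UR}}\,\|b_i\|$. By (13), $\gamma_I\lesssim\gamma_{UR}$. The proof of (13) used only $s\gamma_V/n\le\varepsilon^4$, so this bound is available when (3) is assumed with $\zeta_0$. ∎

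**Proof of Lemma 6.** By (10) and Lemma 5(i), $\|\Pi\Gamma\|_F\lesssim\lambda\sqrt{|I|m}\lesssim\varepsilon$. If $J\ne\emptyset$, we are in the fat or square case, and $\|\Gamma P_J\|_F\le\beta\lambda\sqrt{d|J|}\lesssim\varepsilon$. Since $\xi\le\lambda$, both bounds also hold with $UV'$ in place of $\Gamma$. Using $\hat U=\Gamma\hat V$ and $\hat V=\Gamma'\hat U$, we obtain

$$\|\Pi\hat U\|_F+\|P_J\hat V\|_F+\|\Pi U\|_F+\|P_JV\|_F\lesssim\varepsilon.\tag{14}$$

So $\Pi^\perp\hat U$, $P_J^\perp\hat V$, $\Pi^\perp U$ and $P_J^\perp V$ all have full column rank. As $\hat H$ is supported on the cross,

$$X_g:=\Pi^\perp\hat XP_J^\perp=\Pi^\perp X_0P_J^\perp .$$

It follows that $\operatorname{rank}\hat X=\operatorname{rank}X_g=r$. Comparing column and row spaces shows that $P_1$ projects onto $\operatorname{range}\hat U+\operatorname{range}\Pi$, and that $P_2$ projects onto $\operatorname{range}\hat V+\mathbb R^J$.

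To prove (11), write $x\in\operatorname{range}P_1$ as $\hat Ua+w$ with $w=\Pi w$. By (14), $\|x\|\ge\|w-\hat U\hat U'w\|\ge\|w\|/2$. If $\hat U'y=0$, then $\langle x,y\rangle=\langle w,\Pi y\rangle$, so $\|P_1y\|\le2\|\Pi y\|$. For general $y$, apply this to $y-\hat U\hat U'y$. The bound for $P_2$ is proved in the same way.

It remains to compare $\hat U\hat V'$ with $UV'$. We show that each is within $C\varepsilon$ of the polar factor of $X_g$. This is a multiplicative perturbation bound of the kind in [15], and we include the argument. Write

$$\Pi^\perp\hat U=U_gD_1,\qquad P_J^\perp\hat V=V_gD_2,$$

where $D_1=(\mathrm{Id}-\hat U'\Pi\hat U)^{1/2}$ and $D_2=(\mathrm{Id}-\hat V'P_J\hat V)^{1/2}$. The matrices $U_g$ and $V_g$ have orthonormal columns. By (14), each of $D_1^{\pm1}-\mathrm{Id}$, $D_2^{\pm1}-\mathrm{Id}$, $U_g-\hat U$ and $V_g-\hat V$ has Frobenius norm $\lesssim\varepsilon$.

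Let $D_1\hat\Sigma D_2=OM$, with $O$ orthogonal and $M$ symmetric positive definite. The polar factor of $X_g$ is $U_gOV_g'$. We have $O'D_1\hat\Sigma=MD_2^{-1}$ and $D_2\hat\Sigma=MO'D_1^{-1}$. Subtracting, with $\Delta=O'-\mathrm{Id}$, gives

$$(\Delta+\Delta_1)\hat\Sigma+M(\Delta+\Delta_2)=0,$$

where $\Delta_1=O'(D_1-\mathrm{Id})-(D_2-\mathrm{Id})$ and $\Delta_2=O'(D_1^{-1}-\mathrm{Id})-(D_2^{-1}-\mathrm{Id})$.

Let $B$ be orthogonal with $B'MB$ diagonal. Multiplying by $B'$ on the left shows that each entry of $-B'\Delta$ is a convex combination of the corresponding entries of $B'\Delta_1$ and $B'\Delta_2$. Hence $\|\Delta\|_F\le\|\Delta_1\|_F+\|\Delta_2\|_F\lesssim\varepsilon$, and so $\|U_gOV_g'-\hat U\hat V'\|_F\lesssim\varepsilon$. The same argument applies to $X_0$. ∎

**Proof of Lemma 7.** Write $\Gamma=\hat U\hat V'+W$. Then

$$W_1=W-P_1^\perp WP_2^\perp=P_1W+P_1^\perp WP_2 .$$

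The first expression gives $\hat U'W_1=0$ and $W_1\hat V=0$. The second, with (11), gives

$$\|W_1\|_F\le2\|\Pi W\|_F+2\|WP_J\|_F\le2\|\Pi\Gamma\|_F+2\|\Gamma P_J\|_F\lesssim\varepsilon .$$

By Lemma 6, $\|N\|_F\le\beta\|\Gamma_1-UV'\|_F\lesssim\varepsilon$.

Let $i\notin I$ and $x=Re_i$. Then $\Gamma_1'x=\Gamma'P_1x+P_2\Gamma'P_1^\perp x$, and $\hat V'\Gamma'P_1^\perp x=0$. By (11) and (10),

$$\|\Gamma_1'x\|\le3\|P_1x\|+2\|P_J\Gamma'x\|\le3\sqrt{\gamma_I}+2\lambda\sqrt{|J|}\lesssim\varepsilon\lambda\sqrt m .$$

For $j\notin J$, we have $\Gamma_1e_j=\Gamma P_2e_j+P_1\Gamma P_2^\perp e_j$. In the same way, using Lemma 5,

$$\|\Gamma_1e_j\|\le3\|P_2e_j\|+2\|\Pi\Gamma e_j\|\lesssim\sqrt{\gamma_V}+\lambda\sqrt{|I|}\lesssim\varepsilon\lambda\sqrt n .$$

The row and column bounds on $N$ follow, since $\|R\|\le\beta$, $d\le\beta^2n$ and $\xi\le\varepsilon\lambda$. ∎

### 3.3. Proof of Theorem 2

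If $(X_0,A_0)$ solves (2), then $R'\Gamma=\lambda Z$ for some $\Gamma\in\partial\|X_0\|_*$ and $Z\in\partial\|A_0\|_1$.

**(a), upper bound.** Let $A_0$ consist of one line, equal to a sign vector with $s_0$ non-zeros and negative margin. Let $H$ carry, on the same line, a vector of $\mathcal V$ or $\mathcal K$ that witnesses this margin. Then $P_U^\perp RHP_V^\perp=0$. If $(X_0,A_0)$ is optimal for some $\lambda>0$, then

$$\langle R'UV',H\rangle=\lambda\langle Z,H\rangle\le\lambda f_{A_0}(H)<0 .$$

If $(X_0,-A_0)$ is optimal for its own data and some $\lambda>0$, the same computation gives $\langle R'UV',H\rangle>0$. So one of $\pm A_0$ is never recovered.

**(a), lower bound.** Let $\mathcal L\subset\mathbb R^\nu$ be $\mathcal V$ or a non-zero $\mathcal K$, and put $k=s^*(\mathcal L)-1$. Take $h\in\mathcal L$ with $\|h\|_1=1$. Its $k$ largest magnitudes sum to at most $1/2$. The rest sum to at least $1/2$, so each of the $k$ largest is at least $1/(2\nu)$. Every sign vector with $t\le k$ non-zeros therefore has margin at least $(k-t)/\nu$.

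By (4) and A.2, $s^*(\mathcal L)\ge\nu/(16\beta^4)$. So for $\eta\in(0,1)$, a matrix with at most $(1-\eta)s_0-1$ non-zeros has no weak lines at $\delta=\eta/(16\beta^4)$. Choose $\eta$ so that $(c_0\delta)^4=s_0\zeta_0^2$. If $\eta\ge1$, there is nothing to prove. Otherwise Theorem 1, with $s=s_0$, recovers all these matrices at $\lambda=c_0\delta/\sqrt{s_0}$.

**(b)** Averaging over signs gives a vector $x$, with entries $\pm1$ on the $p$ rows and zero elsewhere, such that $\|Rx\|^2\le p$. Let $w$ be the indicator of the $q$ columns, and take $A_0=xw'$. If $(X_0,A_0)$ were optimal, then

$$\bar\xi\sqrt{dm}=\|R'\Gamma P_V\|_F\le\lambda\sqrt{dm},\qquad\lambda pq=(Rx)'\Gamma w\le\sqrt{pq}.$$

These give $pq\,\bar\xi^2\le1$, a contradiction. The claim about margins follows from (4) and A.2. ∎

## 4. Random Models

We now evaluate the results analytically in the model simulated in [1]. Let $U$ and $V$ be independent and uniformly distributed, as they are when $X_0$ is a product of Gaussian factors. Fix $a\in(0,1/2)$, and consider two dictionaries:

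- $R=\mathrm{Id}$.
- $R$ is an independent Gaussian matrix with normalized columns, with $d\le(1-a)n$ (thin) or $(1+a)n\le d\le n/a$ (fat).

Put $\Lambda=\log(nm)$. Let $n,m\to\infty$, with $r\le(1-a)m$ and $(r+\Lambda)\Lambda=o(n)$. Constants now depend only on $a$. For a standard normal $g$, define

$$\alpha^*=\Pr\big(|g|>\sqrt{2\ln2}\big)=0.239\ldots$$

**Corollary 8.** *With probability tending to one, the following hold.*

*(a) Simultaneously for all $A_0$ and $\delta$, Theorem 1 applies with a non-empty interval (3) whenever*

$$s\le\frac{c\,\delta^4\,nm}{(r+\Lambda)\Lambda}\quad(R=\mathrm{Id}),\qquad s\le\frac{c\,\delta^4\,nm}{(r+\Lambda+|I|)\Lambda}\quad(R\text{ Gaussian}).$$

*(b) $s^*(X_0,R)=(1-o(1))\min\{s^*(\mathcal V),s^*(\mathcal K)\}$. If also $r=o(m)$, then*

$$s^*(X_0,R)=(1+o(1))\cdot\begin{cases}\alpha^*\min(n,m),&R=\mathrm{Id},\\ \alpha^*m,&R\text{ thin},\\ \min\{\alpha^*m,\ s^*(\ker Q)\},&R\text{ fat}.\end{cases}$$

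*Proof.* The extreme singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie between $\sqrt p-\sqrt q-u$ and $\sqrt p+\sqrt q+u$ with probability at least $1-2e^{-u^2/2}$ [18]. Before normalization, all columns of the Gaussian dictionary have norm $(1+o(1))\sqrt n$. Applying the singular value bound to this matrix and to its projection by $P_U^\perp$ gives A.1. For $R=\mathrm{Id}$, A.1 is immediate.

For A.2 we use Kashin's theorem [17]: for fixed $b>0$, a uniformly random subspace of $\mathbb R^\nu$ of dimension at most $(1-b)\nu$ satisfies $\|h\|\le C_b\|h\|_1/\sqrt\nu$ for all its vectors, with probability tending to one. This applies to $\mathcal V$, and to $\mathcal K$ when $R=\mathrm{Id}$. In the fat case, $\mathcal K$ is a uniformly random subspace of codimension $n-r$ whose coordinates are rescaled by factors $1+o(1)$, so it applies there too.

If $x$ is uniform on the unit sphere of $\mathbb R^\nu$ and $P$ is a fixed projector of rank $k\ge1$, then $\|Px\|^2\le C(k+u)/\nu$ with probability at least $1-e^{-u}$. Union bounds give

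$$\gamma_{UR}\lesssim(r+\Lambda)/n,\qquad\gamma_V\lesssim(r+\Lambda)/m .$$

Given $U$ and $R$, each row of $R'UV'$ is uniform on a sphere of radius at most $\sqrt{\gamma_{UR}}$. So $\xi^2\lesssim\gamma_{UR}\Lambda/m$, and $\zeta_0^2\lesssim(r+\Lambda)\Lambda/(nm)$.

For Gaussian $R$, each column is independent of $U$ and of the other columns. For each $k$, take a union bound over the at most $d^{k+1}$ choices of one column and $k$ others, with $u=C(k+1)\Lambda$. This gives $\gamma_I\lesssim(r+(|I|+1)\Lambda)/n$ for all $I$ at once, and proves (a).

Since $s_0\le m$, we have $s_0\zeta_0^2\to0$. Also $s_0\to\infty$ by (4) and A.2. Theorem 2(a) now gives the first claim of (b).

Dwork, McSherry and Talwar [13] proved that $\alpha^*$ is the threshold for ℓ₁ decoding of an $m\times r$ Gaussian code. For each $\alpha<\alpha^*$, if $m/r$ is large enough, all patterns of at most $\alpha m$ errors are corrected with probability tending to one. Conversely, by the law of large numbers, the largest $\alpha m$ magnitudes of a Gaussian vector carry more than half of its ℓ₁ norm when $\alpha>\alpha^*$. Hence $s^*(\mathcal V)=(\alpha^*+o(1))m$ for $r=o(m)$. The same holds, with $n$ in place of $m$, for $\mathcal K=\operatorname{range}U$ when $R=\mathrm{Id}$. In the thin case $\mathcal K=\{0\}$. ∎

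For the identity and fat dictionaries, A.1 gives $\bar\xi^2\ge r/(\beta^4nm)$. When $r\ge\Lambda$, Theorem 2(b) then yields a pattern with $O(nm/r)$ non-zeros and no weak lines that is never recovered. So the budget in (a) is optimal up to the factor $\Lambda$ for $R=\mathrm{Id}$, and for fat $R$ when $|I|\le r$.

At the other extreme, for a thin dictionary with $d(r+\Lambda+d)\Lambda\le c\delta^4n$, the budget is at least $dm$. Theorem 1 then applies to every $A_0$, including dense ones.

## 5. Conclusions

Under a global sparsity budget, the program (2) succeeds and fails line by line. Its errors stay on the rows and columns whose own ℓ₁ tests lack a margin, and every line that clearly fails its test is damaged. As a result, the threshold for uniform exact recovery is asymptotically the smaller of two classical vector thresholds.

The analysis has three limitations. Assumption A.1 restricts fat dictionaries to $d=O(n)$. The sharp threshold is proved only for $(r+\Lambda)\Lambda=o(n)$. For non-orthogonal dictionaries, our budget shrinks with the number of weak rows, through $\gamma_I$. We leave open whether, beyond that range, the damage is still confined to $O(s/m)$ rows and $O(s/n)$ columns.
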